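\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{thm}{Theorem}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\neig}{\mathcal{N}}

\begin{document}
\title{A Hop-Count Proof of the Growth Rate Bound for Noisy Max Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the upper bound of Muniraju, Tepedelenlioglu and Spanias on the growth rate of max consensus. The setting is theirs: a finite undirected network with zero-mean i.i.d.\ additive link noise, whose moment generating function is finite near the origin. Each state value is tagged with the number of links it has crossed. An exponential weight of the value and its tag satisfies a one-step linear inequality in expectation, and one application of Jensen's inequality gives the bound in its original form. No path counting, tail estimate or minimax theorem is needed. The proof also bounds the expected states after an explicit number of iterations, and it covers independent link failures by changing one constant.
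\end{abstract}

\begin{IEEEkeywords}
Max consensus, growth rate, spectral radius, Jensen's inequality, wireless sensor networks.
\end{IEEEkeywords}

\section{Introduction}
The nodes of a wireless sensor network can find the largest of their measurements by repeatedly keeping the largest value they hear. When the links add noise, this rule favors positive errors, and the state values drift upward at a linear rate $\lambda$. The main theorem of Muniraju, Tepedelenlioglu and Spanias \cite[Theorem~1]{mts} bounds $\lambda$ using only the spectral radius of the network and the large deviation rate function of the noise. The subject of this paper is the proof of that theorem.

Without additive noise, max consensus is analyzed through max-plus algebra in \cite{nejad}, and its convergence time is studied in \cite{iutzeler,stich}. A soft-max algorithm for noisy links is proposed in \cite{zhang}.

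The proof in \cite{mts} writes a state value as a maximum over paths and counts the paths with a given number of self-loops. It then combines a bound on powers of the adjacency matrix, a union bound, the Chernoff bound and the entropy asymptotics of binomial coefficients. The same scheme is applied to last passage percolation in \cite{tep}. Earlier, Baccelli and Konstantopoulos \cite{bk} bounded the growth rates of stochastic event graphs by a comparison with multitype branching processes, followed by large deviation estimates.

The closest earlier method is the exponential moment method, used for max-plus systems by Chang \cite{chang}. It exponentiates the states and replaces each maximum by a sum. In the present model it gives $\lambda\le\inf_{\gamma>0}\gamma^{-1}\log(1+\rho M(\gamma))$, where $\rho$ is the spectral radius and $M$ is the moment generating function of the noise. A second argument is needed to get from there to the theorem, because the infimum over $\gamma$ must be exchanged with a supremum over a parameter $\beta\in[0,1]$. In \cite[Section~V-C]{mts}, that exchange is made with the minimax theorem.

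\subsection{Statement of Contributions}
We prove the full theorem without either the path analysis or the minimax exchange. The observation that removes both is that a suitable $\beta$ can be written down in advance: it is the expected number of links that a state value has crossed, divided by the number of iterations. This one value of $\beta$ works for every $\gamma$. The only tools are Jensen's inequality and the fact that the norm of a symmetric matrix is its spectral radius.

The bound on $\lambda$ is that of \cite{mts}, and the contribution here is the proof. Its general ingredients are also known. Replacing a maximum by a sum of exponentials is the method of \cite{chang}. Weights of the form $\beta^h(1-\beta)^{t-h}$ are standard in the method of types \cite[Chapter~11]{cover}. Bounding the mean of a selected random variable through the distribution of the selection is the principle behind \cite{russo,jiao}. We have not found them combined in this way for max consensus, and no result of these works is used in the proof.

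\subsection{Paper Organization}
Section~\ref{sec:model} sets up the model, and Section~\ref{sec:back} defines the quantities in the bound. The proof is in Section~\ref{sec:fixed}. Section~\ref{sec:random} treats link failures and recovers the exponential moment bound, and Section~\ref{sec:conc} concludes.

We write $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors hold entry by entry. Logarithms are natural, $0\log0=0$, and $0^0=1$.

\section{System Model}
\label{sec:model}
The network is an undirected graph on the nodes $1,\dots,N$, with at least one edge. Node $i$ has neighbor set $\neig_i$. The adjacency matrix $\A$ has spectral radius $\rho\ge1$, and $\|\A\mathbf{u}\|\le\rho\|\mathbf{u}\|$ for all $\mathbf{u}$ because $\A$ is symmetric. We assume the following.
\begin{enumerate}[i)]
\item The initial states $x_i(0)$ are fixed real numbers, the largest of which is $x_{\max}$.
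\item With $v_{ij}(t)$ denoting the noise on the link from $j$ to $i$, the states evolve by
\begin{equation}\label{eq:update}
x_i(t+1)=\max\Big(x_i(t),\max_{j\in\neig_i}\big(x_j(t)+v_{ij}(t)\big)\Big).
\end{equation}
\item The noise samples have a common zero-mean distribution, and $M(\gamma)=\E[e^{\gamma v_{ij}(t)}]$ is finite for $\gamma$ near $0$.
\item The noise arrays $(v_{ij}(t))_{i,j}$ of different iterations $t$ are independent.
\end{enumerate}
This includes the i.i.d.\ model of \cite{mts}. Samples within one iteration are allowed to be dependent, so $v_{ij}(t)=v_{ji}(t)$ is also covered.

\subsection{Problem Statement}
The task is to bound the linear growth of $x_i(t)$ in terms of $\rho$ and the noise distribution, with no assumptions beyond i)--iv). In particular, $M(\gamma)$ may be infinite for large $\gamma$, and the noise may be bounded or discrete.

\section{Mathematical Background}
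\label{sec:back}

\subsection{Growth rate}
Each $x_i(t)$ is integrable, since it is obtained from finitely many integrable variables by sums and maxima. We set
\begin{equation*}
\lambda=\max_i\,\limsup_{t\to\infty}\frac1t\,\E[x_i(t)].
\end{equation*}
In \cite[equation~(4)]{mts}, the growth rate is the common limit of $\E[x_i(t)]/t$ and, almost surely, of $x_i(t)/t$. It is therefore equal to this $\lambda$. The existence of such limits is studied in \cite{merlet}, but we will not need it.

\subsection{Entropy and rate function}
Let $\Gamma=\{\gamma>0:M(\gamma)<\infty\}$, which is nonempty. The binary entropy and the rate function of the noise are
\begin{align*}
H(\beta)&=-\beta\log\beta-(1-\beta)\log(1-\beta),\\
I(x)&=\sup_{\gamma\in\Gamma}\big(\gamma x-\log M(\gamma)\big).
\end{align*}
For $0<\beta\le1$, substituting the definition of $I$ gives
\begin{align}
f(x,\beta)&:=H(\beta)+\beta\log\rho-\beta I(x/\beta)\nonumber\\
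&=\inf_{\gamma\in\Gamma}\big[H(\beta)+\beta\log(\rho M(\gamma))-\gamma x\big].\label{eq:f}
\end{align}
At $\beta=0$, we take the second line as the definition. This convention has no effect on $\sup_\beta f(x,\beta)$. Indeed, $\rho\ge1$ and, for zero-mean noise, $M(\gamma)\ge1$, so $f(x,0)\le f(x,\beta)$ for all $\beta$.

\section{Bound on Growth Rate for Fixed Graphs}
\label{sec:fixed}

\subsection{Upper bound}
Inequality~\eqref{eq:main} below is \cite[Theorem~1]{mts}.\footnote{In \cite[equation~(6)]{mts}, ``$<0$'' is printed inside the bracket. Requiring $f(x,\beta)<0$ for each $\beta\in[0,1]$ gives the same condition as ours: by \eqref{eq:f}, $f(x,\cdot)$ is upper semicontinuous and so attains its supremum.}

\begin{thm}[Upper Bound]\label{thm:main}
Under assumptions i)--iv),
\begin{equation}\label{eq:main}
\lambda\le\inf\Big\{x:\sup_{0\le\beta\le1}\Big[H(\beta)+\beta\log\rho-\beta I\Big(\frac x\beta\Big)\Big]<0\Big\}.
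\end{equation}
More precisely, if the supremum at $x$ is at most $-\delta<0$, then for every node $i$,
\begin{equation}\label{eq:finite}
\E[x_i(t)]<x_{\max}+tx\qquad\text{for all } t>\frac{\log N}{2\delta}.
\end{equation}
\end{thm}

\noindent\textbf{Proof:}
We give each state a weight whose mean stays bounded, and then take the logarithm of that weight. Subtracting a constant from all states preserves \eqref{eq:update}, so we may assume $x_{\max}=0$.

\smallskip
\noindent\textbf{Weight each state by its hop count:}
Let $h_i(t)\in\{0,\dots,t\}$ be the number of links crossed by the value that node $i$ holds at time $t$. That is, $h_i(0)=0$, and $h_i(t+1)$ equals $h_i(t)$ if node $i$ keeps its value in \eqref{eq:update}, or $h_j(t)+1$ if it adopts the value received from $j$. Ties go to the smallest node index. For $\beta\in[0,1]$ and $\gamma\in\Gamma$, put
\begin{equation*}
y_i(t)=e^{\gamma x_i(t)}\Big(\frac{\beta}{\rho M(\gamma)}\Big)^{h_i(t)}(1-\beta)^{t-h_i(t)}.
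\end{equation*}
Then
\begin{equation}\label{eq:step}
y_i(t+1)\le(1-\beta)\,y_i(t)+\frac\beta\rho\sum_{j\in\neig_i}\frac{e^{\gamma v_{ij}(t)}}{M(\gamma)}\,y_j(t),
\end{equation}
because the left side is one of the nonnegative terms on the right. Each ratio $e^{\gamma v_{ij}(t)}/M(\gamma)$ has mean one and is independent of $y_j(t)$, which involves only earlier noise. Hence the nonnegative vector $\mathbf{u}(t)$ with entries $\E[y_i(t)]$ satisfies
\begin{equation*}
\mathbf{u}(t+1)\le(1-\beta)\,\mathbf{u}(t)+\frac\beta\rho\,\A\mathbf{u}(t).
\end{equation*}
Taking norms gives $\|\mathbf{u}(t+1)\|\le\|\mathbf{u}(t)\|$, and therefore
\begin{equation}\label{eq:mean}
\E[y_i(t)]\le\|\mathbf{u}(0)\|\le\sqrt N.
\end{equation}

\noindent\textbf{Take $\beta$ to be the mean hop rate:}
Fix $i$ and $t\ge1$, and choose the constant $\beta=\E[h_i(t)]/t$, which does not depend on $\gamma$. By Jensen's inequality and \eqref{eq:mean}, $\E[\log y_i(t)]\le\frac12\log N$. Written out, this is
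\begin{equation}\label{eq:key}
\gamma\,\E[x_i(t)]-t\big[H(\beta)+\beta\log(\rho M(\gamma))\big]\le\tfrac12\log N.
\end{equation}
(If $\beta$ is $0$ or $1$, then $h_i(t)=\beta t$ almost surely. The factor of $y_i(t)$ with base zero is then $0^0=1$, so \eqref{eq:key} still holds.)

Suppose that $\E[x_i(t)]\ge tx$. Taking the supremum over $\gamma\in\Gamma$ in \eqref{eq:key} and using \eqref{eq:f}, we get
\begin{equation*}
t\delta\le-t\,f(x,\beta)\le\tfrac12\log N.
\end{equation*}
This proves \eqref{eq:finite}. Dividing \eqref{eq:finite} by $t$ and letting $t\to\infty$ gives $\lambda\le x$, and \eqref{eq:main} follows. \hfill$\blacksquare$

\subsection{Upper bound for Gaussian noise}
For standard Gaussian noise, $I(x)=x^2/2$ when $x\ge0$. Let
\begin{equation*}
g=\sup_{0\le\beta\le1}\sqrt{2\beta\big(H(\beta)+\beta\log\rho\big)}.
\end{equation*}
If $x>g$ and $0<\beta\le1$, then
\begin{equation*}
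f(x,\beta)\le\frac{g^2-x^2}{2\beta}\le-\frac{x^2-g^2}{2}.
\end{equation*}
Theorem~\ref{thm:main} thus gives $\lambda\le g$, which is \cite[equation~(15)]{mts}.

\section{Bound on Growth Rate for Random Graphs}
\label{sec:random}
Now let each edge fail with probability $p\in[0,1)$, independently over edges and iterations and independently of the noise. The inner maximum in \eqref{eq:update} runs over the working links only. Put $K=\rho(1-p)$.

\subsection{Upper bound for random graphs}
The bound for this model is obtained in \cite[Section~V-A]{mts} by giving a failed link the weight $-C$ and using a minimax argument as $C\to\infty$. The proof above applies directly.

\begin{thm}\label{thm:random}
Under assumptions i)--iv), with link failures as just described, both conclusions of Theorem~\ref{thm:main} hold with $K$ in place of $\rho$.
\end{thm}

\noindent\textbf{Proof:}
Replace $\rho$ by $K$ in the definitions of $f$ and $y_i(t)$. Let $b_{ij}(t)$ be $1$ if the link from $j$ to $i$ works at time $t$, and $0$ otherwise. Then \eqref{eq:step} holds, with the same coefficient $\beta/\rho$, when the ratio $e^{\gamma v_{ij}(t)}/M(\gamma)$ is replaced by
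\begin{equation*}
\frac{b_{ij}(t)\,e^{\gamma v_{ij}(t)}}{(1-p)M(\gamma)}.
\end{equation*}
This ratio again has mean one and is independent of $y_j(t)$. So \eqref{eq:mean} is unchanged, \eqref{eq:key} holds with $K$ in place of $\rho$, and the proof ends as before. \hfill$\blacksquare$

\smallskip
The convention at $\beta=0$ does not affect the supremum here either. For $0<\beta\le\min(K,1)$ we have $H(\beta)+\beta\log K\ge0$, and hence $f(x,0)\le f(x,\beta)$.

\subsection{Upper bound in terms of $M(\gamma)$}
Concavity of the logarithm gives $H(\beta)+\beta\log c\le\log(1+c)$ for $c>0$. By \eqref{eq:f} with $K$ in place of $\rho$,
\begin{equation*}
\sup_{0\le\beta\le1}f(x,\beta)\le\log(1+KM(\gamma))-\gamma x,\qquad\gamma\in\Gamma.
\end{equation*}
The bounds of Theorems~\ref{thm:main} and~\ref{thm:random} are therefore finite, and
\begin{equation}\label{eq:mgf}
\lambda\le\inf_{\gamma\in\Gamma}\frac1\gamma\log\big(1+KM(\gamma)\big).
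\end{equation}
This is the exponential moment bound mentioned in the Introduction, and the expression in \cite[Section~V-C]{mts} simplifies to it. Passing from the theorems to \eqref{eq:mgf} uses only the trivial inequality $\sup\inf\le\inf\sup$. A proof that starts from \eqref{eq:mgf} needs the reverse inequality, and that is the step which the choice $\beta=\E[h_i(t)]/t$ avoids.

\section{Conclusion}
\label{sec:conc}
The growth rate bound of \cite{mts} was proved, under its original assumptions, from the one-step inequality \eqref{eq:step} and Jensen's inequality. The parameter $\beta$ enters as the mean rate at which a state value crosses links, and the entropy term comes from the expected logarithm of the weight. The same argument gives a finite-time bound on the expected states and handles independent link failures.

\end{document}
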